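# Nearly Optimal Approximation of Permanent Dominating Sets by Snapshot Arboricity, Degree and Lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permanent dominating set of a temporal graph dominates the graph at every timestep. Mandal and Gupta gave a $\ln(n\tau)$-approximation algorithm for the smallest such set, where $n$ is the number of nodes and $\tau$ is the lifetime. Suppose that every snapshot has maximum degree at most $\Delta$ and an orientation with out-degree at most $\alpha$. Put $\Phi(f,D)=f(1-D^{-1/f})$ and
$$R=\max\{\Phi(\alpha,(\Delta+1)\tau),\ \Phi(\Delta+1,(\alpha+1)\tau)\}.$$
We give a deterministic polynomial time $(R+5)$-approximation algorithm, which also handles node costs. The number $R$ is at most $\ln(n\tau)$ and at most $\max\{\alpha,\ln((\alpha+1)\tau)\}$. Thus bounded arboricity gives the ratio $\ln\tau+O(1)$, regardless of $n$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the ratio $R-15\ln R$ is unattainable for all fixed parameters with $R$ sufficiently large and $\Delta\ge R^4$. For unit costs and arbitrary snapshots we also obtain the ratio $\ln(n\tau)-2\ln\ln(n\tau)+\ln\ln n+3$.

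**Keywords:** Permanent dominating set · Temporal graph · Arboricity · Approximation algorithm · Hardness of approximation

## 1 Introduction

In vehicular, satellite and delay tolerant networks, the nodes stay the same while the links come and go. When the changes are predictable, such a network is described by a sequence of static graphs, one for each timestep [9]. We call these graphs *snapshots*. A *permanent dominating set* [4] is a single set of nodes that dominates all of them. It provides a fixed group of relays which reaches every node in one hop at any time.

Mandal and Gupta [12] showed that a greedy algorithm approximates the minimum permanent dominating set within $\ln(n\tau)$. Their analysis treats the $n\tau$ node instances as the elements of a set cover problem. It does not use the fact that a network is often sparse at each moment, even when the union of its snapshots is dense.

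In this paper, we determine how sparsity and lifetime together govern the approximation ratio. Let $\alpha$, $\Delta$ and $R$ be as in the abstract.

- We give a deterministic $(R+5)$-approximation algorithm for arbitrary nonnegative node costs (Theorem 2). It applies to every temporal graph and does not need to know $\alpha$ or $\Delta$. For planar snapshots its ratio is at most $\ln\tau+8$. For $\alpha\le\ln(n\tau)$, $\tau\le n$ and large $n$, it is at most $(1-1/e)\ln(n\tau)+5$.
- We prove that the ratio is optimal up to an additive $O(\ln R)$ when $R$ is large and $\Delta\ge R^4$, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 4).
- For unit costs and arbitrary snapshots, a short enumeration argument gives the ratio $\ln(n\tau)-2\ln\ln(n\tau)+\ln\ln n+3$ (Theorem 3).

The first result improves the leading term only for sufficiently sparse snapshots. The third gives an unbounded improvement on the known set cover bound only for superpolynomial lifetimes. For dense snapshots with polynomial lifetime we claim no improvement on that bound.

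Section 2 reviews earlier work and Sect. 3 fixes the model. Section 4 presents the algorithms, Sect. 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Related Works

General results on set cover already sharpen the bound of [12]. Chvátal's analysis [6] gives $1+\ln((\Delta+1)\tau)$, and Slavík's [16] gives $\ln(n\tau)-\ln\ln(n\tau)+O(1)$ for unit costs. Saket and Sviridenko [15] round the linear program for set cover with bounded frequency and bounded set size. For our problem their ratio is $\Phi(\Delta,(\Delta+1)\tau)+1$, and the function $\Phi$ comes from their work. None of these bounds stays finite as $\Delta$ grows with $\alpha$ and $\tau$ fixed.

For static graphs of arboricity $\alpha$, Bansal and Umboh [3] gave an $O(\alpha)$-approximation and proved that the ratio $\alpha-1-\varepsilon$ is NP-hard to attain. Sun [18] obtained the ratio $\alpha+1$. Solving each snapshot separately and taking the union therefore gives $(\alpha+1)\tau$. Quasi-uniform sampling [5] gives $O(\log\tau)$, with an unspecified constant, for snapshots of linear shallow-cell complexity. Bounded arboricity does not imply that condition.

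Our main algorithm uses randomized rounding with alteration [15, 17] and the orientation idea of [3]. The new step is Lemma 2. It bounds the failure probability of a node instance by the fractional coverage it receives from its in-neighbours. This makes the contributions of sparsity and lifetime combine as a maximum.

Our lower bound uses the pairwise independence method of Austrin and Mossel [2], followed by random sparsification in the manner of [1, 19]. The guessing step in Theorem 3 is standard partial enumeration; compare [7, 14].

## 3 System Model and Assumptions

A temporal graph is a sequence $G_1,\dots,G_\tau$ of undirected graphs on a common set $V$ of $n$ nodes, all known in advance. A pair $(v,t)$ is a *node instance*, and $N_t[v]$ is the closed neighbourhood of $v$ in $G_t$. A set is a permanent dominating set if it meets every $N_t[v]$. Each node $u$ has a nonnegative rational cost $c_u$. We assume that the snapshots are listed explicitly. If edges are given by activity intervals, Theorems 1 and 2 apply to the list of distinct snapshots, which has polynomial length.

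The temporal graph has *type* $(\alpha,\Delta,\tau)$ if every snapshot has maximum degree at most $\Delta$ and an orientation with out-degree at most $\alpha$. The orientations of different snapshots need not be related. A graph of arboricity $\alpha$ has such an orientation.

Write $F=\Delta+1$. Orienting along Euler tours gives out-degree at most $\lceil\Delta/2\rceil$, so we assume throughout that $1\le\alpha\le F/2$ and $F\le n$. The case without edges is trivial. Put
$$R=\max\{\Phi(\alpha,F\tau),\ \Phi(F,(\alpha+1)\tau)\}.$$

**Lemma 1.** *For $f>0$ and $D\ge1$, the function $\Phi(f,D)$ is nondecreasing in both arguments, and:*

1. $\ln D-\frac{\ln^2D}{2f}\le\Phi(f,D)\le\min\{f,\ln D\}$;
2. $\Phi(f,D/g)\ge\Phi(f,D)-\ln g$ *for* $1\le g\le D$;
3. $\Phi(f,D)\le\ln D-\frac{\ln^2D}{3f}$ *if* $\ln D\le f$.

*Proof.* We have $\Phi(f,D)=\int_0^{\ln D}e^{-u/f}\,du$. This gives monotonicity and (2). For (1), use $1-x\le e^{-x}\le1$. For (3), use $1-e^{-x}\le x-x^2/3$ on $[0,1]$. □

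In particular, $R\le\ln(F\tau)\le\ln(n\tau)$.

## 4 Finding Permanent Dominating Set for Temporal Graphs

We start from the linear program
$$\mathrm{LP}=\min\Big\{\sum_u c_ux_u:\ x\ge0,\ \sum_{u\in N_t[v]}x_u\ge1\text{ for all }(v,t)\Big\},$$
whose value is at most the optimal cost.

**Definition 1.** The *price* of an instance is $\pi(v,t)=\min\{c_u:u\in N_t[v]\}$. For $p\in[0,1]^V$, the *estimated cost* is
$$\Psi(p)=\sum_uc_up_u+\sum_{(v,t)}\pi(v,t)\prod_{u\in N_t[v]}(1-p_u).$$

Thus $\Psi(p)$ is the expected amount paid if we select each node $u$ independently with probability $p_u$ and then pay the price of every undominated instance.

**Algorithm 1.** RoundPDS

```
Input: a temporal graph with node costs.
Output: a permanent dominating set.
1: x := an optimal solution of the linear program
2: for T = 1/2, 1, 3/2, ..., n + 4 do
3:     p_u := min(1, T x_u) for every node u
4:     for each node u in turn do
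5:         set p_u to 0 or 1, whichever gives the smaller Ψ(p)
6:     D_T := {u : p_u = 1}
7:     for each instance (v,t) not dominated by D_T do
8:         add a cheapest node of N_t[v] to D_T
9: return the cheapest D_T
```

**Theorem 1.** *RoundPDS returns a permanent dominating set in polynomial time. For each $T$, the cost of $D_T$ is at most the value of $\Psi$ after Line 3.*

*Proof.* Lines 7–8 leave no instance undominated. The algorithm solves one linear program and evaluates $\Psi$ a polynomial number of times. Since $\Psi$ is affine in each coordinate, Line 5 never increases it. Once $p$ is integral, $\Psi(p)$ is the cost of the selected nodes plus the prices of all undominated instances. This bounds the cost of $D_T$. □

For the analysis, fix an orientation of every snapshot with out-degree at most $\alpha$. Split $N_t[v]$ into the set $O(v,t)$ of out-neighbours of $v$ and the remainder $I(v,t)$. The remainder consists of $v$ and its in-neighbours.

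Consider one instance, and abbreviate these sets to $N$, $O$ and $I$. For $u\in N$ put $z_u=x_u/\sum_{u'\in N}x_{u'}$. Then $z_u\le x_u$ and $\sum_Nz_u=1$. Define
$$y=\sum_{u\in I}z_u,\qquad P(T)=\prod_{u\in N}\max\{0,1-Tz_u\}.$$

**Lemma 2.** *Every instance satisfies*
$$P(R+1)\le\frac1{F\tau}+\frac{9y}{(\alpha+1)\tau}.$$

*Proof.* Put $T=R+1$ and $p_u=Tz_u$. If some $p_u\ge1$, then $P(T)=0$. Assume otherwise.

Pad the list $(p_u)$ with zeros to length $F$. Its mean is $\bar p=T/F<1$. The second derivative of $\ln(1-p)$ is at most $-1$ on $[0,1)$, so
$$P(T)\le(1-\bar p)^F\exp\Big(-\frac12\sum_u(p_u-\bar p)^2\Big).$$
We have $1-\bar p\le(1-R/F)(1-1/F)$ and $R\ge\Phi(F,(\alpha+1)\tau)$. It follows that
$$P(T)\le\frac1{e(\alpha+1)\tau}\exp\Big(-\frac12\sum_u(p_u-\bar p)^2\Big).\tag{1}$$
There are three cases.

- **Case 1:** $y\ge1/4$. By (1), $P(T)\le 4y/(e(\alpha+1)\tau)$.

- **Case 2:** $\alpha/(2T^2)\le y<1/4$. Since $|O|\le\alpha\le F/2$,
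$$\sum_{u\in O}(p_u-\bar p)\ge\frac{3T}4-\frac T2=\frac T4.$$
By Cauchy–Schwarz, the sum of squares in (1) is at least $T^2/(16\alpha)$. Using $e^{-s}\le1/(es)$, we get
$$P(T)\le\frac1{e(\alpha+1)\tau}\cdot\frac{32\alpha}{eT^2}\le\frac{64}{e^2}\cdot\frac y{(\alpha+1)\tau}\le\frac{9y}{(\alpha+1)\tau}.$$

- **Case 3:** $y<\min\{1/4,\alpha/(2T^2)\}$. Put $\zeta=Ty$ and $r=1-R/\alpha$. As $R\ge\Phi(\alpha,F\tau)$, we have $r\le(F\tau)^{-1/\alpha}$. The values $p_u$ on $O$ sum to $T-\zeta$. Pad them with zeros to length $\alpha$ and apply the AM–GM inequality. Bounding the factors on $I$ by $1-p_u\le e^{-p_u}$ gives
$$P(T)\le\Big(r+\frac{\zeta-1}\alpha\Big)^{\alpha}e^{-\zeta},$$
where the bracket is positive.

  If $\zeta\le1$, this is at most $r^\alpha\le1/(F\tau)$. If $\zeta>1$, then $\zeta<\alpha/(2T)$ gives $\alpha>2T$, and hence $r>1/2$. Therefore
$$P(T)\le r^\alpha\exp\Big(\frac{\zeta-1}r-\zeta\Big)
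=r^\alpha\exp\Big(-1+\frac{(\zeta-1)R}{\alpha r}\Big)
\le r^\alpha\exp\Big(-1+\frac{2\zeta T}\alpha\Big)\le\frac1{F\tau}.$$

The stated bound holds in each case. □

**Theorem 2.** *On a temporal graph of type $(\alpha,\Delta,\tau)$, RoundPDS returns a set of cost at most $(R+5)\,\mathrm{LP}$.*

*Proof.* Since $R\le F\le n$, the algorithm tries some $T\in[R+3.5,R+4]$. For $T'\le T$ and $Tz\le1$,
$$1-Tz\le(1-T'z)\,e^{-(T-T')z}.$$
Apply this with $T'=R+1$. As $z_u\le x_u$ and $\sum_Nz_u=1$, the vector $p$ of Line 3 satisfies
$$\prod_{u\in N}(1-p_u)\le P(T)\le e^{-2.5}P(R+1)$$
for every instance.

The price of an instance is at most the cost of each node of $N$. Hence
$$\pi\le\sum_{u\in N}c_ux_u\qquad\text{and}\qquad y\pi\le\sum_{u\in I}c_ux_u.$$
A node $u$ lies in $N_t[v]$ for at most $F\tau$ instances. It lies in $I(v,t)$ only if $v=u$ or $v$ is an out-neighbour of $u$ at time $t$. This happens for at most $(\alpha+1)\tau$ instances. Summing Lemma 2 over all instances therefore gives
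$$\sum_{(v,t)}\pi(v,t)\prod_{u\in N_t[v]}(1-p_u)\le e^{-2.5}(1+9)\,\mathrm{LP}\le\mathrm{LP}.$$
Also $\sum_uc_up_u\le(R+4)\,\mathrm{LP}$. Theorem 1 completes the proof. □

### 4.1 Comparison with Earlier Ratios

Put $\ell=\ln(n\tau)$. Theorem 2 and Lemma 1 give the following bounds. The last two rows assume $\tau\le n$ and $n$ sufficiently large.

| Snapshots | Ratio of RoundPDS is at most |
|---|---|
| Forests | $\ln\tau+6$ |
| Planar graphs | $\ln\tau+8$ |
| Arboricity at most $\alpha$ | $\max\{\alpha,\ln((\alpha+1)\tau)\}+5$ |
| $\alpha\le\ell$ | $(1-1/e)\,\ell+5$ |
| $\ell\le\alpha\le\ell^2$ | $\ell-\ell^2/(3\alpha)+5$ |

When some snapshot has a node of degree $n^{\Omega(1)}$ and $\tau\le n$, the degree-based bounds of [6, 15] are $\Omega(\ln n)$. The first three rows do not depend on $n$ at all. On the other hand, if $\alpha\ge\ln^2(F\tau)$, then $R$ is within $1/2$ of $\ln(F\tau)$, and the bound of [16] can be smaller than $R+5$.

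### 4.2 Long Lifetimes

A long lifetime helps even when the snapshots are dense, because it leaves time to guess part of the optimum.

**Theorem 3.** *For unit costs, $n\ge3$ and explicitly listed snapshots, there is a deterministic polynomial time algorithm with ratio at most $\ell-2\ln\ell+\ln\ln n+3$, where $\ell=\ln(n\tau)$.*

*Proof.* Let $M=n\tau$ and $b=\lfloor\ell/\ln n\rfloor\ge\ell/(2\ln n)$. There are at most $(n+1)^b\le M^2$ sets of at most $b$ nodes. Complete each of them by the greedy algorithm of [12], and return the smallest result.

Let $k$ be the optimum. If $k\le b$, the output is optimal. Otherwise one starting set leaves instances which $k'=k-b$ nodes can dominate. Each greedy step then removes at least a $1/k'$ fraction of them. After $\lceil k'\ln(M/k')\rceil$ steps, at most $k'$ remain. Since $k'\ln(k/k')\le b$, the output has size at most
$$b+k'\ln(M/k')+k'+1\le k'\ln(M/k)+2k.$$
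So the ratio is at most $(1-b/k)(\ell-\ln k)+2$.

If $k\le\sqrt M$, we use $\ln k+A/k\ge\ln A+1$ for $A>0$. The ratio is at most
$$\ell-\ln k-\frac{b\ell}{2k}+2\le\ell-\ln\frac{b\ell}2+1\le\ell-2\ln\ell+\ln\ln n+3.$$
If $k>\sqrt M$, the ratio is at most $\ell/2+2$. This is also within the claimed bound, since $\ell/2-2\ln\ell\ge-1$. □

## 5 Lower Bounds for Permanent Dominating Set

A *unique game* is a bipartite graph with a permutation $\sigma_{vw}$ of a label set $[L]$ on each edge $vw$. A labelling $\lambda$ satisfies the edge if $\sigma_{vw}(\lambda(w))=\lambda(v)$. The Unique Games Conjecture [11] asserts that, for every $\eta>0$ and some $L$, it is NP-hard to distinguish games with a labelling satisfying a $1-\eta$ fraction of the edges from games where every labelling satisfies at most an $\eta$ fraction.

We use the following consequence of a theorem of Mossel [13], as applied in [2]. Here $\mathrm{Inf}_a^{\le d}$ denotes the degree-$d$ influence of coordinate $a$ under the uniform measure.

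**Fact.** *Let $\mu$ be a pairwise independent distribution on $[q]^f$ with uniform marginals and full support. For every $\varepsilon>0$ there are $d,\kappa>0$ with the following property for all $L$. Let $h:[q]^L\to[0,1]$ satisfy $\mathrm{Inf}_a^{\le d}(h)<\kappa$ for every $a$. Draw $z_1,\dots,z_f\in[q]^L$ by sampling each coordinate tuple independently from $\mu$. Then*
$$\Big|\,\mathbb E\prod_{i=1}^f h(z_i)-(\mathbb Eh)^f\Big|\le\varepsilon.$$

**Lemma 3.** *Fix $f\ge3$ and $\delta\in(0,1)$, and assume the Unique Games Conjecture. Given a set $\mathcal P$ of $m$ points, with $f^3\mid m$, and an efficiently samplable distribution of $f$-tuples of points, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *some set $C$ of $m/(f-1)$ points meets a random tuple with probability at least $1-\delta$.*
- ***No:*** *for every $s\in[0,1]$, every set of at least $sm$ points contains a random tuple with probability at least $s^f-\delta$.*

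*Proof.* Put $q=f-1$. Draw $f$ bits as follows. With probability $1/q^2$ all are 1. Otherwise exactly one, chosen uniformly, is 1. Each bit equals 1 with probability
$$\frac1{q^2}+\frac{1-q^{-2}}{q+1}=\frac1q,$$
and two given bits both equal 1 with probability $1/q^2$. So the bits are pairwise independent.

Replace each 0 independently by a uniform element of $\{2,\dots,q\}$. Then resample each entry uniformly from $[q]$, independently with probability $\delta/2$. The resulting distribution $\mu$ satisfies the hypotheses of the Fact, and a sample contains a 1 with probability at least $1-\delta/2$. Take $d,\kappa$ for $\varepsilon=\delta/2$. Choose a unique game with
$$\eta<\min\{\delta/(2f),\ \delta\kappa^2/(8d)\}.$$

For each right vertex $w$ and each $z\in[q]^L$, create $f^3\deg(w)$ points, called copies of $(w,z)$. To draw a tuple, choose a left vertex $v$ with probability proportional to its degree, and independent random edges $vw_1,\dots,vw_f$. Draw $z_1,\dots,z_f$ as in the Fact. The $i$-th entry is a uniformly random copy of $(w_i,z_i\circ\sigma_{vw_i})$. Each entry is uniform on $\mathcal P$.

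Suppose that $\lambda$ satisfies a $1-\eta$ fraction of the edges. Let $C$ consist of all copies of pairs $(w,z)$ with $z(\lambda(w))=1$. It has $m/q$ points. If all $f$ chosen edges are satisfied, the tuple meets $C$ whenever some $z_i(\lambda(v))=1$. Thus it misses $C$ with probability at most $f\eta+\delta/2\le\delta$.

Now suppose that every labelling satisfies at most an $\eta$ fraction, and let $A$ be a set of at least $sm$ points. Let $g_w(z)$ be the fraction of copies of $(w,z)$ in $A$. Put $h_v(z)=\mathbb E_w\,g_w(z\circ\sigma_{vw})$, the average over the edges at $v$. The tuple lies in $A$ with probability $\mathbb E_v\mathbb E\prod_ih_v(z_i)$.

Call $v$ *influential* if $\mathrm{Inf}_a^{\le d}(h_v)\ge\kappa$ for some $a$, and give it such a label $a$. Influences are convex and at most 1. Hence at least a $\kappa/2$ fraction of the edges at $v$ have
$$\mathrm{Inf}^{\le d}_{\sigma_{vw}^{-1}(a)}(g_w)\ge\kappa/2.$$
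The degree-$d$ influences of $g_w$ sum to at most $d$, so each $w$ has at most $2d/\kappa$ such labels. Give it one of them at random, if there is any. If the influential vertices had probability at least $\delta/2$, this labelling would satisfy an expected fraction at least $\delta\kappa^2/(8d)>\eta$, a contradiction.

The Fact applies to every other $v$. By Jensen's inequality, the tuple lies in $A$ with probability at least $\mathbb E_v(\mathbb Eh_v)^f-\delta\ge s^f-\delta$. □

**Theorem 4.** *There is an absolute constant $R_0$ with the following property. Fix a type $(\alpha,\Delta,\tau)$ with $R\ge R_0$ and $\Delta\ge R^4$. Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no polynomial time algorithm approximates the minimum permanent dominating set within $R-15\ln R$ on temporal graphs of this type, even with unit costs.*

*Proof.* We choose an arity $f$, a capacity $\beta$, a density $j$ and a number $D$ according to which term governs $R$.

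- **Case A:** $\Phi(\alpha,F\tau)\ge R-1$. Put
$$f=\min\{\alpha,\lfloor R^2\rfloor\},\quad\beta=\Delta-1,\quad j=\min\{\beta/f^2,f^f\},\quad D=\min\{F\tau,f^f\}.$$
Here $\alpha\ge R-1$. Since $F\tau\ge e^R$, Lemma 1 gives $\Phi(f,F\tau)\ge R-1$ for either value of $f$. Also $\Phi(f,f^f)=f-1\ge R-2$.

- **Case B:** $\Phi(\alpha,F\tau)<R-1$. Put
$$f=\lfloor R^2\rfloor,\quad\beta=1,\quad j=f^{-3},\quad D=e^R.$$
Here $\alpha\le f$, since otherwise $\Phi(\alpha,F\tau)\ge\Phi(R^2,e^R)\ge R-1/2$. As $R=\Phi(F,(\alpha+1)\tau)$, we get $\tau\ge e^R/(f+1)$. Also $\Phi(f,D)\ge R-1$.

In both cases,
$$R-1\le f\le R^2,\quad f^2\le\Delta,\quad j\le\min\Big\{\frac\beta{f^2},f^f\Big\},\quad\tau j\ge\frac D{2f^4},\quad\Phi(f,D)\ge R-2.\tag{2}$$
Put $s=(f^7/D)^{1/f}$. For large $R_0$ we have $D\ge e^{R-2}\ge f^7$, so Lemma 1 gives
$$f(1-s)\ge R-2-14\ln R.\tag{3}$$
Apply Lemma 3 with a constant $\delta\le\min\{s^f/2,\ 1/(10\tau jf^2)\}$.

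*Construction.* Let $J=jm$ and $K=4\max\{m,J\}$. The nodes are the $m$ points, $K$ *checkers* and $10m/f^2$ *hubs*.

Build each snapshot by $J$ successive trials. A trial draws a uniform checker and, independently, a tuple. Call a point *full* if it is already adjacent to $\beta$ checkers in this snapshot. The trial is *accepted* if the checker has no edge in this snapshot and no point of the tuple is full. In that case, join the checker to the points of the tuple. By (2), at most $fJ/\beta\le m/f$ points are ever full in one snapshot.

After the trials, attach each point and each unused checker to one hub, as follows. In Case B at most $fJ=m/f^2$ points are adjacent to a checker, and each of these gets its own hub. Distribute all remaining nodes to be attached among $9m/f^2$ other hubs, at most $\Delta$ per hub. This is possible because $m+K\le9m\Delta/f^2$.

All degrees are at most $\Delta$. In Case A, orient edges from checkers to points and towards hubs. The out-degree is at most $f\le\alpha$. In Case B every snapshot is a forest. So the temporal graph has the required type.

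*Yes case.* Take $C$, all hubs, and the checker of every accepted trial whose tuple misses $C$. This is a permanent dominating set. The expected number of such trials is at most $\delta\tau J\le m/(10f^2)$. By Markov's inequality, with probability at least $9/10$ the optimum is at most
$$\frac m{f-1}+\frac{11m}{f^2}\le\frac mf\Big(1+\frac{13}f\Big).\tag{4}$$

*No case.* Fix a set $Z$ of at most $(1-s-1/f)m$ points and checkers. Consider any trial, conditional on all earlier ones. At least half of the checkers are outside $Z$ and unused in the current snapshot. At least $sm$ points are outside $Z$ and not full. So, with probability at least $(s^f-\delta)/2\ge s^f/4$, the trial is accepted and neither its checker nor its tuple meets $Z$. That checker is then undominated in this snapshot, even if all hubs are added to $Z$.

There are $\tau jm$ trials. By (2), the probability that none has this outcome is at most
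$$\exp(-\tau jms^f/4)\le\exp(-mf^3/8).$$
The number of choices of $Z$ is at most
$$\big(e(m+K)/m\big)^m\le(5ef^f)^m\le e^{mf^2}.$$
For large $R_0$, a union bound shows that with probability at least $9/10$ the optimum exceeds $(1-s-1/f)m$.

By (2), (3) and (4), the quotient of the two thresholds is at least
$$\frac{R-3-14\ln R}{1+13/f}\ge R-17-14\ln R>R-15\ln R$$
for large $R_0$. An algorithm with the stated ratio would thus solve the problem of Lemma 3 in randomized polynomial time. □

When the degree is unrestricted, both terms of $\max\{\alpha,\ln\tau\}$ are necessary under the assumption $\mathrm P\ne\mathrm{NP}$ alone. For the first term this is the static bound of [3]. For the second we have the following.

**Theorem 5.** *For every $\varepsilon>0$, it is NP-hard to approximate the minimum permanent dominating set within $(1-\varepsilon)\ln\tau$, even if all snapshots are planar and $\alpha=2$. Here $\tau$ is part of the input.*

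*Proof.* Set cover on $\tau$ elements is NP-hard to approximate within $(1-\varepsilon')\ln\tau$ for every $\varepsilon'>0$ [8, 10]. Create one node for each set, and one hub. In the snapshot for an element, choose a set $S$ containing it and join $S$ to all other sets containing it. Join the hub to all set nodes except $S$. This snapshot is planar. Orienting every edge towards $S$ or the hub gives out-degree at most 2.

To dominate $S$, a solution must include a set containing the element. Conversely, a cover together with the hub is a permanent dominating set. So every solution yields a cover of no larger size, and the two optima differ by at most one. Covers of size at most $1/\varepsilon$ can be found by enumeration. For larger optima, a $(1-\varepsilon)\ln\tau$ ratio would give the ratio $(1-\varepsilon^2)\ln\tau$ for set cover. □

## 6 Conclusion

We have replaced the ratio $\ln(n\tau)$ by $R+5$, where $R$ depends only on the out-degree, degree and number of the snapshots. For large $R$ and $\Delta\ge R^4$, this is optimal up to an additive $O(\ln R)$ under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We have also improved the second-order term for arbitrary snapshots with unit costs and superpolynomial lifetime. We have not determined the threshold when $\Delta<R^4$, and we have not evaluated the algorithms experimentally.
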